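\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\bl}{\boldsymbol{l}}
\newcommand{\Ropt}{R^d_{\mathrm{opt}}}
\newcommand{\X}{\mathcal{X}}

\begin{document}
\title{A Short Proof of Baer's Redundancy Bounds for Exponential Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baer bounded the exponential redundancy of order $d>-1$, $d\neq0$, of an
optimal binary prefix code for a finite source, given the probability of one
symbol. We prove his theorem in full from the Kraft inequality and the
convexity of one function. The original proof relies on the structure of
Huffman-like trees and on Manstetten's bounds for Huffman codes. Ours needs
neither. The main step shows that, if every probability is below $1/2$,
shortening at most one block of Shannon codewords by a bit gives redundancy
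below $\frac1d\log_2\frac{1+2^d}{2}$. This constant is the best possible for
such sources. As a result, Baer's secondary upper bound, which concerns a
known probability below $1/2$, extends to $d>0$ and holds with a smaller
constant for $d<0$.
\end{abstract}

\section{Introduction}

Rounding each ideal codeword length up to an integer costs less than one bit.
This is why the Shannon code comes within a bit of entropy, and the same
argument works when long codewords are penalized nonlinearly. Doing better
requires some knowledge of the source, such as the probability of one symbol.

Let $\X=\{1,\ldots,n\}$ with $n\ge2$, and let $p_1\ge\cdots\ge p_n>0$ be the
symbol probabilities. By Kraft's theorem, we may identify a binary prefix
\textit{code} with a vector $\bl$ of positive integers such that
$\sum_i2^{-l_i}\le1$. Write $\lg=\log_2$. Throughout, $d>-1$ and $d\ne0$. The
\textit{exponential redundancy} of a code is
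\[
R^d(p,\bl)\triangleq\frac1d\lg\sum_{i}p_i^{1+d}\,2^{dl_i}.
\]
It increases with each $l_i$, so its minimum $\Ropt(p)$ is attained at one of
the finitely many full binary trees with $n$ leaves.

Bounds on $\Ropt$ carry over to Campbell's exponential length
$L_a(p,\bl)\triangleq\log_a\sum_ip_ia^{l_i}$ \cite{Camp}. Put $a=2^d$,
$\alpha=1/(1+d)$ and $\hat p_i=p_i^\alpha/\sum_kp_k^\alpha$. Substitution
gives the known identity \cite{BlMc}
\begin{equation}
L_a(p,\bl)=H_\alpha(p)+R^d(\hat p,\bl),
\label{trans}
\end{equation}
where $H_\alpha(p)\triangleq\frac1{1-\alpha}\lg\sum_ip_i^\alpha$ is the
R\'enyi entropy.

For ordinary redundancy, which is the limit $d\to0$, upper bounds in terms of
$p_1$ were given by Gallager \cite{Gall} and refined by Johnsen \cite{John}
and Manstetten \cite{Mans}, among others. Ye and Yeung \cite{YeYe} allowed the
known probability $p_j$ to have any rank, and Mohajer, Pakzad and Kakhbod
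\cite{MPK} found the tight bounds in that setting. Baer first bounded $\Ropt$
by comparison with limiting values of $d$ \cite{BaerJ}. He then obtained the
sharper bounds that are our subject \cite[Theorem~2]{Baer}: a lower bound, an
upper bound, and a secondary upper bound for $d<0$ and $p_j<1/2$.

The secondary bound is the hard part. It needs the fact that the optimal
redundancy is below $1/2$ whenever $p_1<1/2$. Baer gets this by passing to
$d=0$ and quoting Manstetten, whose bounds, like those before them, rest on an
analysis of Huffman trees through the sibling property. Szewczyk's recent
analysis of Fano codes \cite{Szew} avoids that property, but its constant for
$p_1<1/2$ is about $0.565$, which is too large for this purpose.

We prove the needed fact directly, by an explicit change to the Shannon code
(Theorem~\ref{short}) and one chord inequality. Jensen's inequality gives the
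lower bound, and its equality case shows that the bound is attained, so
Baer's theorem on Huffman-like trees is not needed either. The resulting proof
(Theorem~\ref{main}) uses no coding algorithm beyond rounding, no induction
and no numerical estimate, and it treats both signs of $d$ together.

Several ingredients come from earlier work. Shortening some Shannon codewords
is an idea of Blumer and McEliece \cite{BlMc}, also used by Drmota and
Szpankowski \cite{DrSz}. The observation on partial sums of powers of two is
standard; see \cite[Lemma~2.1]{DFGM}. Chord bounds are the usual route to
reverse Pinsker inequalities \cite{Bine}. For the first upper bound we keep
the code of \cite{YeYe}, as Baer does, and we keep his three-symbol examples
and his reduction of the case $p_1\ge1/2$ to that bound. Splitting the other
symbols to make the known one the most probable appears in \cite{MPK}. To our
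knowledge, Theorem~\ref{short} and its use here are new.

\section{Applications}

\subsection{$d>0$ ($a>1$)}

In this range $L_a$ governs buffer overflow \cite{Humb} and coding for an
imprecisely known source \cite{ReCh}. If $\hat p_1<1/2$, then (\ref{trans})
and Theorem~\ref{main} give a code with
\begin{equation}
L_a(p,\bl)<H_\alpha(p)+\log_a\frac{1+a}{2}.
\label{length}
\end{equation}

\subsection{$d<0$ ($1/2<a<1$)}

Here $a^{L_a}=\sum_ip_ia^{l_i}$ is the chance that a codeword is sent in full
over a channel that survives each bit with probability $a$ \cite{BaerJ}.
Inequality (\ref{length}) again holds when $\hat p_1<1/2$. It raises the
guarantee on this chance from the one-bit value $a\cdot a^{H_\alpha(p)}$ to
$\frac{1+a}{2}\,a^{H_\alpha(p)}$.

\section{Bounds}

We describe a code by the numbers $q_i=2^{-l_i}$. We write
$x^+=\max(x,0)$ and $p(A)=\sum_{i\in A}p_i$, and likewise for other
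sequences. The first result does not involve $d$.

\begin{theorem}
\label{short}
If $p_1<1/2$, there is a code with $q_i>p_i/2$ for all $i$ and
\[
\sum_i(p_i-q_i)^+<\frac14 .
\]
\end{theorem}

\begin{IEEEproof}
Start from the Shannon code, $s_i=2^{-\lceil-\lg p_i\rceil}$. Since
$p_i/2<s_i\le p_i<1/2$, we have $s_i\le1/4$ and $s(\X)>1/2$. If $s(\X)>3/4$,
take $q=s$.

Suppose that $s(\X)\le3/4$. The $s_i$ are nonincreasing powers of two, so
$s_1+\cdots+s_{i-1}$, $1/4$ and $1/2$ are all multiples of $s_i$. The partial
sums therefore cannot skip $1/4$ or $1/2$. Hence $\X$ splits into blocks $A$,
$B$, $C$ with $s(A)=s(B)=1/4$ and $C\ne\emptyset$. Name the first two so that
$p(A)\ge p(B)$.

Let $q_i=2s_i$ on $A$ and $q_i=s_i$ elsewhere. This is a code, because
$q(\X)=s(\X)+1/4\le1$. As $q_i>p_i$ on $A$,
\begin{align*}
\sum_i(p_i-q_i)^+&=p(B)-\frac14+p(C)-s(C)\\
&<\frac{p(A)+p(B)}{2}-\frac14+\frac{p(C)}{2}=\frac14 .
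\end{align*}
\end{IEEEproof}

To state the bounds, let $t\in(0,1)$, $k\in\mathbb{Z}^+$ and $c\in\{1,2\}$,
and define
\begin{gather*}
F_c(t,k)\triangleq k+\frac1d\lg\left(t^{1+d}
 +\frac{c^d(1-t)^{1+d}}{(2^k-1)^d}\right),\\
o^d(t)\triangleq\min_kF_1(t,k),\qquad
\omega^d(t)\triangleq\min_kF_2(t,k),\\
\beta^d(t)\triangleq\frac1d\lg\left(4^dt^{1+d}+2^d(1-t)^{1+d}\right),\\
\kappa^d\triangleq\beta^d(1/2)=\frac1d\lg\frac{1+2^d}{2}.
\end{gather*}
The transition points are $\tau_{c,0}\triangleq1$ and
\begin{gather*}
\tau_{c,k}\triangleq\left(1+T_{c,k}^{-1/(1+d)}\right)^{-1},
\quad\text{where}\\
T_{c,k}\triangleq\frac{c^d}{2^d-1}
 \left(\frac1{(2^k-1)^d}-\frac1{(2^k-0.5)^d}\right).
\end{gather*}
In the notation of \cite{Baer}, $\tau_{1,\mu}$ is $p_\mu$ and
$\tau_{2,\lambda}$ is $p_\lambda$.

\begin{theorem}
\label{main}
Let $d>-1$, $d\ne0$. For every source $p$ and every symbol $j$,
\[
0\le o^d(p_j)\le\Ropt(p)<\omega^d(p_j)\le1 .
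\]
Furthermore:
\begin{enumerate}
\item[(a)] For each $t\in(0,1)$, some source with $p_1=t$ has
$\Ropt(p)=o^d(t)$.
\item[(b)] For each $t\in[1/2,1)$, there are sources with $p_1=t$ and
$\Ropt(p)$ arbitrarily close to $\omega^d(t)$.
\item[(c)] If $p_1<1/2$, then $\Ropt(p)<\kappa^d$. If $p_j<1/2$, then
\begin{equation}
\Ropt(p)<\max\left(\kappa^d,\beta^d(p_j)\right).
\label{second}
\end{equation}
For $d<0$ we have $\kappa^d<0.5$.
\item[(d)] The minima defining $o^d$ and $\omega^d$ exist, and $k$ minimizes
$F_c(t,\cdot)$ exactly when $\tau_{c,k}\le t\le\tau_{c,k-1}$.
\end{enumerate}
\end{theorem}

This contains all of \cite[Theorem~2]{Baer}, where (\ref{second}) is stated
for $d<0$ only and with $0.5$ in place of $\kappa^d$.

\begin{IEEEproof}
For either sign of $d$, the function $\phi(y)\triangleq y^{-d}/d$ is convex
and strictly decreasing on $y>0$, and $\Psi(x)\triangleq\frac1d\lg(dx)$ is
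strictly increasing on its domain $dx>0$. We have $\Psi(\phi(y))=-\lg y$ and
\[
R^d(p,\bl)=\Psi(\Phi),\quad\text{where}\quad
\Phi\triangleq\sum_ip_i\,\phi(q_i/p_i).
\]
So it is enough to bound $\Phi$. Its two-symbol version is
\begin{align*}
G(t;u,v)&\triangleq t\,\phi\Big(\frac ut\Big)
 +(1-t)\,\phi\Big(\frac v{1-t}\Big)\\
&=\frac{u^{-d}\,t^{1+d}+v^{-d}\,(1-t)^{1+d}}{d}.
\end{align*}
This is convex in $t$, since $t^{1+d}/d$ has second derivative
$(1+d)t^{d-1}>0$. With $G_c(t,k)\triangleq G(t;2^{-k},(1-2^{-k})/c)$, the
definitions read
\[
F_c(t,k)=\Psi(G_c(t,k)),\qquad
\beta^d(t)=\Psi\big(G(t;\tfrac14,\tfrac12)\big).
\]
Part (d) is proved last and does not depend on the rest.

\subsubsection{Lower bound}

Take any code and let $\mu=l_j$. By Jensen's inequality and then Kraft's,
\begin{align*}
\sum_{i\ne j}p_i\,\phi\Big(\frac{q_i}{p_i}\Big)
&\ge(1-p_j)\,\phi\bigg(\frac{\sum_{i\ne j}q_i}{1-p_j}\bigg)\\
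&\ge(1-p_j)\,\phi\bigg(\frac{1-2^{-\mu}}{1-p_j}\bigg).
\end{align*}
Thus $\Phi\ge G_1(p_j,\mu)$, and so $\Ropt(p)\ge o^d(p_j)$. Jensen's
inequality also gives $G_1(t,k)\ge\phi(1)$, so $o^d\ge0$.

For (a), let $\mu$ minimize $F_1(t,\cdot)$, and choose an integer $m\ge0$
such that $N=2^m(2^\mu-1)\ge(1-t)/t$. Give symbol $1$ probability $t$ and
length $\mu$. Give $N$ further symbols probability $(1-t)/N\le t$ and length
$\mu+m$. The Kraft sum is $1$, and for $j=1$ both inequalities above are
equalities.

\subsubsection{Upper bounds}

Fix $\lambda\in\mathbb{Z}^+$ and put $y=(1-2^{-\lambda})/(1-p_j)$. Let
$q_j=2^{-\lambda}$, and for $i\ne j$ let $q_i$ be the largest power of two
not exceeding $yp_i$. This is a code, and $q_i/p_i>y/2$ for $i\ne j$. As
$\phi$ is strictly decreasing,
\begin{equation}
\Phi<G_2(p_j,\lambda).
\label{upper}
\end{equation}
Minimizing over $\lambda$ gives $\Ropt(p)<\omega^d(p_j)$. For
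$\lambda=\lceil-\lg t\rceil$ we have $t/2<2^{-\lambda}\le t$, so both
arguments of $\phi$ in $G_2(t,\lambda)$ are at least $1/2$. Hence
$\omega^d(t)\le\Psi(\phi(1/2))=1$.

For (b), note that a code on three symbols has at most one codeword of length
$1$. Since $\Phi=\sum_ip_i^{1+d}\phi(q_i)$, the lengths $(1,2,2)$ are optimal
for every three-symbol source. For $p=(t,1-t-\epsilon,\epsilon)$ with
$t\ge1/2$ and $\epsilon\downarrow0$, it follows that $\Ropt(p)$ tends to
$F_2(t,1)\ge\omega^d(t)$. As $\Ropt(p)<\omega^d(t)$, the limit is
$\omega^d(t)$.

For (c), suppose first that $p_1<1/2$. The function $\phi$ lies below its
chord on $[1/2,1]$ and decreases afterwards, so
\[
\phi(y)\le\phi(1)+2(1-y)^+\big(\phi(\tfrac12)-\phi(1)\big)
\quad\text{for }y\ge\tfrac12 .
\]
Apply this with $y=q_i/p_i$ for the code of Theorem~\ref{short}, multiply by
$p_i$, and sum. The result is
\[
\Phi<\tfrac12\phi(1)+\tfrac12\phi(\tfrac12)
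=G(\tfrac12;\tfrac14,\tfrac12),
\]
and so $\Ropt(p)<\kappa^d$.

The remaining case of (\ref{second}) is $p_j<1/2\le p_1$. Then $j\ne1$, so
$1-p_1\in[p_j,1/2]$. Use (\ref{upper}) for symbol $1$ with $\lambda=1$, and
then the convexity of $G$ in $t$:
\begin{align*}
\Phi&<G(p_1;\tfrac12,\tfrac14)=G(1-p_1;\tfrac14,\tfrac12)\\
&\le\max\big(G(p_j;\tfrac14,\tfrac12),\,
 G(\tfrac12;\tfrac14,\tfrac12)\big).
\end{align*}
Applying $\Psi$ gives (\ref{second}). Finally, $(1+2^d)/2>2^{d/2}$, so
$\kappa^d<0.5$ when $d<0$.

\subsubsection{Transitions}

Expanding the definition of $G_c$ gives
\begin{multline*}
G_c(t,k+1)-G_c(t,k)\\
=2^{dk}\,\frac{2^d-1}{d}\,\big(t^{1+d}-T_{c,k}(1-t)^{1+d}\big).
\end{multline*}
Here $(2^d-1)/d>0$, and
\[
T_{c,k}=\frac{c^d\,d}{2^d-1}\int_{2^k-1}^{2^k-0.5}x^{-1-d}\,\mathrm{d}x
\]
is positive and strictly decreases to $0$ as $k$ grows. So the difference has
the sign of $t-\tau_{c,k}$, and $\tau_{c,k}$ also strictly decreases to $0$.
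This proves (d).
\end{IEEEproof}

Three-symbol sources also show how sharp part (c) is. For
$p=(\frac12-\epsilon,\frac12-\epsilon,2\epsilon)$, the optimal redundancy
tends to $\kappa^d$ as $\epsilon\downarrow0$. No smaller constant is
therefore valid for all sources with $p_1<1/2$. For
$p=(1-t-\epsilon,t,\epsilon)$ with $t<1/2$, it tends to $\beta^d(t)$. So
(\ref{second}) is tight whenever $\beta^d(p_j)\ge\kappa^d$. This includes all
sufficiently small $p_j$, because $\beta^d(t)\to1>\kappa^d$ as
$t\downarrow0$. We do not claim tightness at other values of $p_j$.

The proof of (\ref{second}) also works for ordinary redundancy, with
$\phi(y)=-\lg y$ and $\Psi$ the identity. For $p_j<1/2$ it then yields the
bound $\max(0.5,\,1+p_j-h(p_j))$ of \cite{YeYe}, where $h$ is the binary
entropy. It does not recover the finer results of \cite{Mans} and \cite{MPK},
which Baer's theorem does not require.

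To see the effect of admitting $d>0$ in part (c), take the example of
\cite{Baer}: Benford's distribution $p_i=\log_{10}(1+1/i)$, $1\le i\le9$,
with $a=2$. There the optimal length, $3.099\ldots$, is bounded above by
$3.863\ldots$. Since $\hat p_1=0.192\ldots<1/2$ and
$H_{1/2}(p)=3.026\ldots$, inequality (\ref{length}) lowers this bound to
$H_{1/2}(p)+\lg1.5<3.612$.

\begin{thebibliography}{99}

\bibitem{Camp}
L.~L. Campbell, ``A coding theorem and R\'enyi's entropy,''
\emph{Inf. Contr.}, vol.~8, no.~4, pp.~423--429, 1965.

\bibitem{BlMc}
A.~C. Blumer and R.~J. McEliece, ``The R\'enyi redundancy of generalized
Huffman codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~5,
pp.~1242--1249, 1988.

\bibitem{Gall}
R.~G. Gallager, ``Variations on a theme by Huffman,''
\emph{IEEE Trans. Inf. Theory}, vol.~24, no.~6, pp.~668--674, 1978.

\bibitem{John}
O.~Johnsen, ``On the redundancy of binary Huffman codes,''
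\emph{IEEE Trans. Inf. Theory}, vol.~26, no.~2, pp.~220--222, 1980.

\bibitem{Mans}
D.~Manstetten, ``Tight bounds on the redundancy of Huffman codes,''
\emph{IEEE Trans. Inf. Theory}, vol.~38, no.~1, pp.~144--151, 1992.

\bibitem{YeYe}
C.~Ye and R.~W. Yeung, ``A simple upper bound on the redundancy of Huffman
codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~7, pp.~2132--2138, 2002.

\bibitem{MPK}
S.~Mohajer, P.~Pakzad, and A.~Kakhbod, ``Tight bounds on the redundancy of
Huffman codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~11,
pp.~6737--6746, 2012.

\bibitem{BaerJ}
M.~B. Baer, ``Redundancy-related bounds for generalized Huffman codes,''
\emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011; arXiv:cs/0702059.

\bibitem{Baer}
M.~B. Baer, ``Improved redundancy bounds for exponential objectives,''
arXiv:1102.2641, 2011.

\bibitem{Szew}
K.~Szewczyk, ``A Gallager-type redundancy bound for binary Fano coding,''
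arXiv:2607.04192, 2026.

\bibitem{DrSz}
M.~Drmota and W.~Szpankowski, ``Generalized Shannon code minimizes the maximal
redundancy,'' CERIAS Tech. Rep. 2002-12, Purdue University.

\bibitem{DFGM}
Y.~Dagan, Y.~Filmus, A.~Gabizon, and S.~Moran, ``Twenty (simple) questions,''
arXiv:1611.01655, 2017.

\bibitem{Bine}
O.~Binette, ``A note on reverse Pinsker inequalities,'' arXiv:1805.05135, 2018.

\bibitem{Humb}
P.~A. Humblet, ``Generalization of Huffman coding to minimize the probability
of buffer overflow,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~2,
pp.~230--232, 1981.

\bibitem{ReCh}
F.~Rezaei and C.~D. Charalambous, ``Robust coding for uncertain sources: A
minimax approach,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2005,
pp.~1539--1543.

\end{thebibliography}
\end{document}
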